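\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Pc}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tX}{\widetilde X}

\title{Policy Improvement with Instruments and Heterogeneous Responses:\\ A Sharp Misallocation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study safe policy improvement with a continuous, possibly multidimensional, endogenous treatment and a finite instrument. Lin and Syrgkanis showed that a minimum-gradient-energy nudge is safe when all units share one response function. We determine what can be guaranteed when each unit has its own response and may select on gains, with no monotonicity or other first-stage model. Let $L$ bound the curvature of individual responses. Let $M$ bound the misallocation, which is the gain available from swapping treatments among units with the same instrument value. We show that the largest improvement that any policy can guarantee is $(\sqrt{\kappa_+/(2L)}-\sqrt M)_+^2+o(1/L)$. Here $\kappa_+$ is an identified one-sided gradient energy, positive whenever the reduced form is not constant. The limit $L\to\infty$ is equivalent to that of a small reduced form. Below the threshold $M=\kappa_+/(2L)$, every asymptotically optimal policy is the same nudge. Above it, every change to the status quo can do harm. When $M=0$, as in the extended Roy model, this nudge gains at least $\kappa_+/(2L)$ for every $L$, and its direction is exactly maximin. Nudges that ignore the instrument lose their guarantee. We also give a finite-sample certificate that needs no hypothesis class.
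\end{abstract}

\section{Introduction}

An instrument with a few values cannot identify the response to a continuous treatment through conditional means. \citet{lin2026} showed that it can still tell us how to improve on current practice. In the model $Y(x)=g(x)+U$ with $\E[U\mid Z]=0$, they select the compatible response with the least gradient energy and nudge each treatment along its gradient. The first-order effect is at least that energy, $\kappa$.

In their model a change of treatment has the same effect on everyone. Yet treatments are often endogenous because they are chosen with private knowledge of who benefits. An instrument can then raise outcomes in two ways: by changing which treatments are given, or by changing who gets them. A planner who lacks the private knowledge can copy only the first. \emph{When does an instrument support safe improvement under heterogeneous responses, and how much improvement can be guaranteed?}

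We replace $g$ by a random function $G$ that is independent of $Z$. The treatment may depend on $G$ in any way. We call the units with $Z=z$ \emph{arm $z$}, and write $p_z$ for their treatment density and $r_z$ for their mean outcome. The \emph{misallocation} is the average gain that an informed planner could obtain by permuting treatments within arms.

\paragraph{Efficient sorting replaces additivity.}
Misallocation is zero in the additive model. It is also zero when each unit maximizes $G(x)-c(x,Z)$ for an unknown common cost $c$, however heterogeneous $G$ is. Define
\[
 \kappa_+=\min\Bigl\{\E|\nabla f_Z(X)|^2:\ \int f_z\,(p_w-p_z)\ge r_w-r_z\ \text{ for all arms }z,w\Bigr\},
\]
and let $a^+_z$ be the minimizing gradients. Each arm has its own function, and the moment equations have become inequalities. We show that zero misallocation alone makes $a^+$ an improving direction, with first-order effect at least $\kappa_+$ (Theorem~\ref{thm:efficient}). A binary instrument suffices in every dimension. If it is weak and balanced, $\kappa_+$ is about $\kappa/2$.

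\paragraph{A sharp threshold.}
Let $V(L,M)$ be the largest gain that a policy can guarantee when responses have $L$-Lipschitz gradients and misallocation is at most $M$. Policies may randomize and may move treatments by any distance. Our main result (Theorem~\ref{thm:main}) is that, uniformly in $M$,
\[
 V(L,M)=\Bigl(\sqrt{\kappa_+/(2L)}-\sqrt M\Bigr)_+^2+o(1/L).
\]
So an instrument is useful when the gain it would certify under efficient sorting exceeds the misallocation, and it is useless otherwise. The value is attained by a \emph{reflection policy}: compute the optimal transport that would move an arm away from the better arms, and move each unit the opposite way.

The theorem also explains why nudges are the right policies to study. In the additive model one could simply redraw every treatment from the best arm. Under heterogeneity, redrawing discards the private information in the existing assignment, and only one nudge is asymptotically optimal.

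\paragraph{The instrument must enter the policy.}
The direction of \citet{lin2026} depends on the treatment alone. If the densities are weakly differentiable, no such direction has a positive guarantee under heterogeneity, even with efficient sorting. The worst-case effect of theirs is $-\infty$ whenever it is nonzero (Theorem~\ref{thm:blind}).

\paragraph{Scope.}
The improvement guarantees are nonasymptotic, and they extend arm by arm to continuous instruments. The matching upper bounds are proved for finite instruments and a mean-independent additive error. They are exact for first-order effects and asymptotic for $V$.

\paragraph{Organization.}
Sections~\ref{sec:example} and~\ref{sec:related} give an example and discuss earlier work. Section~\ref{sec:setup} sets up the model. Section~\ref{sec:guarantee} proves the guarantees, Section~\ref{sec:sharp} shows that they are optimal, and Section~\ref{sec:sample} treats finite samples.

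\section{An Illustrative Example}\label{sec:example}

Let $X\in(0,1)$ and let two arms be equally likely. Put $p_1=3/2$ on $(0,1/2)$, $p_1=1/2$ on $(1/2,1)$, and $p_2=2-p_1$. Suppose $r_2-r_1=1/4$, so the arm with higher doses does better. With $\psi(x)=\min\{x,1-x\}$, we have $\int h\,(p_2-p_1)=\int h'\psi$. The additive analysis therefore selects the direction $3\psi$ and guarantees the effect $\kappa=3/4$.

Now let $\delta$ decrease smoothly from $1$ on $x\le1/3$ to $0$ on $x\ge1/2$, with $\delta'$ symmetric about $5/12$. Three quarters of the units have the response $2x$. The rest are sensitive to high doses and have the response $2x-6(1-\delta(x))$. In each arm the sensitive units receive the lowest quarter of the doses. These are $(0,1/6)$ in arm~1 and $(0,1/2)$ in arm~2. No swap of doses would help, and the first stage can be taken monotone and rank preserving. The population fits the data, since $r_2-r_1=\frac12-6\cdot\frac12\cdot\frac1{12}=\frac14$.

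The marginal return is $2$ in arm~1 and $2+6\delta'$ in arm~2. The effect of the direction $3\psi$ is
\[
 2\int3\psi+\frac12\cdot\frac12\int6\delta'(x)\,3x\,dx=\frac32-\frac{15}8=-\frac38 .
\]
The harm arises in arm~2, which the nudge pushes beyond anything the instrument has tried. The one-sided program leaves that arm alone. It gives $a_2^+=0$, $a_1^+=\frac94\psi/p_1$ and $\kappa_+=9/32$. In this population the effect of $a^+$ is $9/16$.

\section{Related Work}\label{sec:related}

\paragraph{Safe policy improvement.}
The closest work is \citet{lin2026}. We take from it the question, the use of gradient energy, and the first-order maximin criterion. \citet{kallus2018} study improvement on a baseline under bounded confounding. \citet{stensrud2024} show, for binary treatments, that rules can benefit from using the natural treatment value and the instrument. We allow heterogeneous responses to a vector treatment, and we optimize over all policies.

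\paragraph{Instruments with heterogeneous effects.}
Local and marginal treatment effects are identified under monotonicity \citep{imbens1994,angrist2000,carneiro2010}. Control functions need an invertible first stage \citep{imbens2009}. \citet{kasy2022} observes that, for vectors, the data reveal only the divergence of the flow that an instrument induces, and he restricts that flow to obtain identification. Sharp bounds for given targets are developed by \citet{tan2026} in the generalized Roy model, by \citet{kolesar2026} for binary treatments without monotonicity, and numerically by \citet{costa2026} for general response paths. We do not restrict or recover the flow, and we solve for the best policy and its value.

\paragraph{Roy models and assignment.}
Optimizing behavior is a classical source of identification and of moment inequalities \citep{dhault2013,pakes2015,mourifie2020}. The concavity of the optimal assignment value in the supply of goods is also classical \citep{gretsky1992}, and \citet{graham2014} estimate gains from reallocation. We use these gains as a sensitivity parameter and find the level at which safe improvement ends.

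\paragraph{Tools.}
The comparison of the Wasserstein distance with a negative Sobolev norm is standard \citep{ambrosio2008,peyre2018}. Our first construction is a smooth form of purification in the sense of \citet{dvoretzky1951}.

\section{Problem Statement and Preliminaries}\label{sec:setup}

We observe $(X,Z,Y)$ with $Z\in\{1,\dots,K\}$, $K\ge2$, $\pi_z=\mathbb P(Z=z)>0$ and $\E|Y|<\infty$. Let $P_z$ be the law of $X$ in arm $z$, and let $r_z=\E[Y\mid Z=z]$.

\begin{assumption}[Overlap and relevance]\label{ass:design}
The laws $P_z$ have densities on a bounded connected Lipschitz domain $\Omega\subset\R^d$, with $\Lambda^{-1}\le p_z\le\Lambda$. The densities are linearly independent.
\end{assumption}

We maintain this assumption throughout. For two arms, linear independence just means $p_1\ne p_2$. In general it provides $\varphi_1,\dots,\varphi_K\in C_c^\infty(\Omega)$ with $\int\varphi_wp_z=1\{w=z\}$. The function $h=\sum_wr_w\varphi_w$ then satisfies $\int hp_z=r_z$ for all $z$.

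\paragraph{Populations.}
Potential outcomes are
\[
 Y(x)=G(x)+U\quad(x\in\R^d),\qquad G\text{ independent of }Z,\qquad\E[U\mid Z]=0 .
\]
Here $G$ is a random $C^1$ function with $\E[|G(0)|+|\nabla G(0)|^2]<\infty$. Its \emph{curvature} is at most $L$ if $\nabla G$ is almost surely $L$-Lipschitz. A \emph{compatible population} is a law of $(G,X,Z)$ such that $G$ is independent of $Z$, the pair $(X,Z)$ has its observed law, and $\E[G(X)\mid Z=z]=r_z$. Such a law reproduces the whole observed distribution: draw $Y$ from its observed law given $(X,Z)$ and put $U=Y-G(X)$.

\begin{definition}[Misallocation]
For a probability $\nu$ on $\Omega$, let $S(\nu)$ be the supremum of $\E G(\tX)$ over all couplings of $G$ with a variable $\tX\sim\nu$. The misallocation of arm $z$ is $M_z=S(P_z)-r_z\ge0$. We write $\Pc(L,M)$ for the compatible populations with curvature at most $L$ and $\sum_z\pi_zM_z\le M$. Members of $\Pc_0=\bigcup_L\Pc(L,0)$ are \emph{efficiently sorted}.
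\end{definition}

Every compatible population with curvature at most $L$ lies in some $\Pc(L,M)$. Suppose that $X$ maximizes $G(x)-c(x,Z)$ over $\Omega$ up to a mean shortfall $M$, for some integrable $c$. Swaps leave the mean cost unchanged, so the misallocation is at most $M$. For example, $Z$ may index equally informed physicians, and $c$ their practice styles.

\paragraph{Policies.}
A \emph{policy} draws a square-integrable treatment $X'\in\R^d$ from $(X,Z)$ and independent randomness. Its gain, and the best guaranteed gain, are
\[
 \Gamma=\E[Y(X')-Y],\qquad V(L,M)=\sup_{\text{policies}}\ \inf_{\Pc(L,M)}\Gamma .
\]
The class $\Pc(L,M)$ is nonempty for large $L$, since it contains $G=h$.

For vector fields $a=(a_z)$ and $b=(b_z)$, write $\ip{a_z}{b_z}_z=\int a_z\cdot b_z\,p_z$ and $\ip ab=\sum_z\pi_z\ip{a_z}{b_z}_z$, with norms $\|\cdot\|_z$ and $\|\cdot\|$. The \emph{marginal return} is $m_z(x)=\E[\nabla G(X)\mid X=x,Z=z]$. The first-order effect of the nudge $X+ta_Z(X)$ is $I(a)=\ip ma$. By Taylor's theorem, the gain of this nudge satisfies
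\begin{equation}\label{eq:taylor}
 \Gamma\ge tI(a)-\tfrac12Lt^2\|a\|^2 .
\end{equation}

\section{Policy Improvement via Reflection}\label{sec:guarantee}

We cannot directly bound the gain from moving an arm toward a better one, because we do not know whom to move. We can, however, show that moving it \emph{away} must lose, up to the misallocation, whoever is moved. Smoothness turns this loss into a gain in the opposite direction.

Let $s=(s_{zw})_{w\ne z}$ be nonnegative weights, with $|s_z|=\sum_ws_{zw}$ and $\bar s=\max_z|s_z|$. Put
\[
 P_z^s=P_z-\sum_ws_{zw}(P_w-P_z),\qquad\rho_z(s)=\sum_ws_{zw}(r_w-r_z),\qquad\rho(s)=\sum_z\pi_z\rho_z(s).
\]
Call $s$ \emph{admissible} if every $P_z^s$ is nonnegative. In that case let $A(s)=\sum_z\pi_zW_2^2(P_z,P_z^s)$, where $W_2$ is the quadratic Wasserstein distance.

\begin{theorem}[Reflection policy]\label{thm:reflect}
Let $s$ be admissible and $\theta>0$. In arm $z$, draw $\tX$ given $X$ from a $W_2$-optimal coupling of $P_z$ and $P_z^s$, and assign $X'=X+\theta(X-\tX)$. For every population in $\Pc(L,M)$,
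\[
 \Gamma\ge R(s,\theta):=\theta\bigl[\rho(s)-(1+\bar s)M\bigr]-\tfrac12L\theta(1+\theta)A(s).
\]
\end{theorem}

\begin{proof}
Couplings can be mixed, so $S$ is concave. Since $(1+|s_z|)P_z=P_z^s+\sum_ws_{zw}P_w$,
\begin{equation}\label{eq:concave}
 S(P_z^s)\le(1+|s_z|)S(P_z)-\sum_ws_{zw}S(P_w).
\end{equation}
We have $S(P_w)\ge r_w$ and $S(P_z)=r_z+M_z$. Also $\E[G(\tX)\mid Z=z]\le S(P_z^s)$, because $G$ has the same law in every arm. Hence
\[
 \E[G(X)-G(\tX)\mid Z=z]\ge\rho_z(s)-(1+|s_z|)M_z .
\]
With $v=X-\tX$, smoothness gives $\nabla G(X)\cdot v\ge G(X)-G(\tX)-\frac L2|v|^2$. Therefore
\begin{equation}\label{eq:slope}
 \E[\nabla G(X)\cdot v\mid Z=z]\ge\rho_z(s)-(1+|s_z|)M_z-\tfrac12LW_2^2(P_z,P_z^s).
\end{equation}
Finally, $G(X')-G(X)\ge\theta\nabla G(X)\cdot v-\frac L2\theta^2|v|^2$. Take expectations and average over arms.
\end{proof}

\subsection{The one-sided gradient energy}

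Write $\ell_{zw}(\phi)=\int\phi\,(p_w-p_z)$. By the Poincar\'e inequality, $H^1(\Omega)/\R$ is a Hilbert space under $\ip{\nabla f}{\nabla\phi}_z$, and $\ell_{zw}$ is bounded on it. So for each $s\ge0$ there is a unique gradient field $a^s_z$ with
\begin{equation}\label{eq:poisson}
 \ip{a_z^s}{\nabla\phi}_z=\sum_ws_{zw}\ell_{zw}(\phi)\qquad(\phi\in H^1(\Omega)).
\end{equation}

\begin{definition}[One-sided gradient energy]
Let $\Cc_+$ be the set of $f=(f_z)\in H^1(\Omega)^K$ with $\ell_{zw}(f_z)\ge r_w-r_z$ for all $z,w$. Define $\kappa_+=\min_{f\in\Cc_+}\|\nabla f\|^2$, and let $a^+$ be the minimizing gradient.
\end{definition}

\begin{lemma}[Multipliers and transport cost]\label{lem:dual}
\textup{(i)} The field $a^+$ exists and is unique. It equals $a^{s^\star}$ for some $s^\star\ge0$ with $\rho(s^\star)=\kappa_+$. Moreover, $\kappa_+>0$ if and only if the $r_z$ are not all equal.

\textup{(ii)} If $s\ge0$, $t>0$ and $t\bar s\Lambda^2<1$, then $ts$ is admissible and
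\[
 W_2^2(P_z,P_z^{ts})\le t^2\|a_z^s\|_z^2/(1-t\bar s\Lambda^2).
\]
\end{lemma}

When there is no misallocation, we can let the weights in \eqref{eq:slope} tend to zero. The reflection then becomes a nudge.

\begin{theorem}[Policy improvement under efficient sorting]\label{thm:efficient}
If a compatible population has finite curvature and $M_z=0$, then
\begin{equation}\label{eq:arm}
 \ip{m_z}{a_z^s}_z\ge\rho_z(s)\qquad\text{for every }s\ge0 .
\end{equation}
Consequently $I(a^+)\ge\kappa_+$ on $\Pc_0$. For every $L>0$, the policy $X'=X+a^+_Z(X)/L$ gains at least $\kappa_+/(2L)$ on $\Pc(L,0)$.
\end{theorem}

Both results are proved in Appendix~\ref{app:guarantee}.

Let $\kappa$ be the energy of \citet{lin2026} for the response space $H^1(\Omega)$. Using one additive solution in every arm shows that $\kappa_+\le\kappa$. For two arms with $r_2>r_1$, both programs reduce to the single constraint $\ell_{12}(f)=r_2-r_1$. Their objectives are $\int|\nabla f|^2\pi_1p_1$ and $\int|\nabla f|^2(\pi_1p_1+\pi_2p_2)$. Thus $\kappa_+/\kappa$ lies between the essential infimum and supremum of $\mathbb P(Z=1\mid X)$.

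For a continuous instrument, comparisons on both sides of $z$ turn \eqref{eq:arm} into an equality. This gives a local instrumental variables formula for a vector treatment and a scalar instrument.

\begin{corollary}[Point identification with a continuous instrument]
Let the arms be indexed by an open interval, with a common law of $G$, finite curvature, and the density bounds of Assumption~\ref{ass:design}. Suppose that $M_z=0$ and that $w\mapsto(p_w,r_w)\in L^2(\Omega)\times\R$ has derivative $(\dot p,\dot r)$ at $z$. Let $a$ be the gradient field with $\ip a{\nabla\phi}_z=\int\phi\,\dot p$ for all $\phi\in H^1(\Omega)$. Then $\ip{m_z}a_z=\dot r$.
\end{corollary}

\begin{proof}
The proof of \eqref{eq:arm} uses only the arms being compared, and it does not use linear independence. Put weight $1/|t|$ on arm $z+t$. As $t\to0^\pm$, the field tends to $\pm a$ in $L^2$, and the right side of \eqref{eq:arm} tends to $\pm\dot r$.
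\end{proof}

\section{Optimality over All Policies}\label{sec:sharp}

\begin{theorem}[Sharp misallocation threshold]\label{thm:main}
Fix the observed distribution.
\begin{enumerate}
\item[\textup{(i)}] As $L\to\infty$,
\[
 \sup_{M\ge0}\Bigl|\,2L\,V(L,M)-\bigl(\sqrt{\kappa_+}-\sqrt{2LM}\bigr)_+^2\Bigr|\longrightarrow0 .
\]
\item[\textup{(ii)}] Let $\mu>\kappa_+$. For all large $L$ and all $M\ge\mu/(2L)$, every policy with $\mathbb P(X'\ne X)>0$ has strictly negative gain under some population in $\Pc(L,M)$.
\item[\textup{(iii)}] Suppose $\kappa_+>0$, $L\to\infty$ and $\sqrt{2LM}\to\sigma<\infty$. Any policies that guarantee $V(L,M)-o(1/L)$ on $\Pc(L,M)$ satisfy
\[
 L(X'-X)\longrightarrow\bigl(1-\sigma/\sqrt{\kappa_+}\bigr)_+\,a^+_Z(X)\qquad\text{in probability}.
\]
\end{enumerate}
\end{theorem}

Replacing $r$ by $\epsilon r$ changes $V(L,M)$ to $\epsilon V(L/\epsilon,M/\epsilon)$ and $\kappa_+$ to $\epsilon^2\kappa_+$. So the same formula holds, with error $o(\epsilon^2)$, when $L$ and the treatment laws are fixed and the intent-to-treat effects are of order $\epsilon\to0$.

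The upper bound requires populations that fit the data exactly and are nearly efficient in all arms at once. This is delicate, because efficient sorting is not preserved when populations are mixed. We build finite lists of populations that are least favorable on average. This suffices, since the worst gain over a list is at most the average gain. The first lemma shows that every point of $\Cc_+$ is approximately such an average.

\begin{lemma}[Averages of two-type populations]\label{lem:average}
Let $f\in\Cc_+$ and $\varepsilon>0$. There is a finite list of efficiently sorted populations whose average marginal return is within $\varepsilon$ of $\nabla f$ in $\|\cdot\|$. In each of them $G$ takes at most two values, and these are smooth bounded functions with bounded derivatives.
\end{lemma}

The second lemma adds private information that makes all large moves costly. It also spends the misallocation budget on reducing the marginal return.

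\begin{lemma}[Least favorable populations]\label{lem:worst}
Let $f\in\Cc_+$ and $\varepsilon>0$. There are $c_0,C>0$ and $L_0\ge C+1$ with the following property. For all $L\ge L_0$ and $\lambda\in[0,1]$, there are a field $b$ with $\|b-\nabla f\|\le\varepsilon$ and a finite list of populations in
$\Pc\bigl(L,\lambda^2\|b\|^2/(2(L-C))\bigr)$
whose equal-weight mixture satisfies, for almost every $(x,z)$ and all $v\in\R^d$,
\begin{equation}\label{eq:pointwise}
 \E[G(x+v)-G(x)\mid X=x,Z=z]\le
 \begin{cases}(1-\lambda)\,b_z(x)\cdot v-\frac12(L-C)|v|^2,&|v|\le c_0,\\-1,&|v|>c_0.\end{cases}
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:sharp}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} The status quo gives $V\ge0$, and Theorem~\ref{thm:efficient} covers $M=0$. In the remaining case, $2LM=\lambda^2\kappa_+$ with $0<\lambda<1$. Apply Theorem~\ref{thm:reflect} with $s=ts^\star$, $t=\lambda/L$ and $\theta=(1-\lambda)/\lambda$. For large $L$, Lemma~\ref{lem:dual} gives
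\[
 2L\,R(s,\theta)\ge\kappa_+(1-\lambda)\Bigl[2-\lambda(1+t\bar s^\star)-\frac1{1-t\bar s^\star\Lambda^2}\Bigr]=\kappa_+(1-\lambda)^2-O(1/L),
\]
uniformly in $\lambda$.

\emph{Upper bound.} Fix $\varepsilon>0$, and put $k=\sqrt{\kappa_+}+2\varepsilon$ and $\lambda=\min\{1,\sqrt{2LM}/k\}$. Apply Lemma~\ref{lem:worst} with $\nabla f=a^+$. For large $L$, uniformly in $M$, we have $\|b\|^2/(L-C)\le k^2/L$. The populations in the list therefore lie in $\Pc(L,M)$. Let $\overline\Gamma$ be the average gain of a policy over the list. Completing the square in \eqref{eq:pointwise} gives
\begin{equation}\label{eq:bayes}
 2(L-C)\overline\Gamma\le(1-\lambda)^2\|b\|^2-\E\min\bigl\{1,\ |(L-C)(X'-X)-(1-\lambda)b_Z(X)|^2\bigr\}.
\end{equation}
Thus $2LV(L,M)\le(1-\lambda)^2k^2=(k-\sqrt{2LM})_+^2$. Letting $\varepsilon\to0$ proves (i).

For (ii), choose $\varepsilon$ with $k^2\le\mu$. Then $\lambda=1$, and the right side of \eqref{eq:bayes} is negative unless $X'=X$ almost surely.

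For (iii), part (i) shows that the expectation in \eqref{eq:bayes} has upper limit at most $(k-\sigma)_+^2-(\sqrt{\kappa_+}-\sigma)_+^2$. This bound vanishes as $\varepsilon\to0$. So does the upper limit of the $L^2$ distance between $(1-\lambda)b$ and the claimed limit. Since $L/(L-C)\to1$ for each $\varepsilon$, the claim follows.
\end{proof}

\subsection{First-order optimality and the role of the instrument}

For first-order effects the optimality is exact.

\begin{corollary}[Maximin direction]
We have $\max_{\|a\|\le1}\inf_{\Pc_0}I(a)=\sqrt{\kappa_+}$. If $\kappa_+>0$, the unique maximizer is $a^+/\sqrt{\kappa_+}$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:average} gives $\inf_{\Pc_0}I(a)\le\ip{a^+}a\le\sqrt{\kappa_+}\,\|a\|$. Theorem~\ref{thm:efficient} gives attainment. Uniqueness follows from the equality case of Cauchy--Schwarz.
\end{proof}

Call a direction or a policy \emph{instrument-blind} if it does not depend on $Z$.

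\begin{theorem}[Instrument-blind policies]\label{thm:blind}
Suppose also that $p_z\in H^1(\Omega)$ for all $z$. Every square-integrable instrument-blind direction $a$ has $\inf_{\Pc_0}I(a)\le0$. The infimum is $-\infty$ if $a$ is a nonzero gradient. Moreover, the best gain that instrument-blind policies can guarantee on $\Pc(L,0)$ is $o(1/L)$.
\end{theorem}

The reason is that a safe direction must make the arms more alike, whereas a common change of variables preserves their likelihood ratios. The proof is in Appendix~\ref{app:sharp}.

\section{Finite-Sample Policy Improvement}\label{sec:sample}

The reflection policy fits no response function. It needs only the mean outcomes and the treatment distributions. Suppose that $\pi$ is known and that we have $n$ independent observations from each arm.

Partition $\Omega$ into $N$ fixed cells, each lying within distance $\beta$ of a center in $\Omega$. Let $\widehat P_z$ be the empirical law of the treatments rounded to these centers, and let $\widehat r_z$ be the sample mean outcome. Define $\widehat P_z^s$, $\widehat\rho$, $\widehat A$ and sample admissibility by substitution. For a new unit in arm $z$, round $X$ and draw $\tX$ from an optimal coupling of $\widehat P_z$ and $\widehat P^s_z$. In a cell with no observations, let $\tX$ be its center. Assign $X'=X+\theta(X-\tX)$.

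With $\Delta=\operatorname{diam}\Omega$ and $0<\eta<1$, put
\[
 \zeta=\sqrt{\frac{N+\log(2K/\eta)}{2n}},\qquad\xi=\beta+\Delta\zeta,\qquad\epsilon_n=2\zeta+B\xi .
\]

\begin{theorem}[Empirical policy improvement]\label{thm:sample}
Suppose the population lies in $\Pc(L,M)$, $|Y|\le1$, and $G$ is $B$-Lipschitz on $\Omega$. With probability at least $1-\eta$, simultaneously for all sample-admissible $s$ and all $\theta>0$,
\[
 \Gamma\ge\widehat R(s,\theta):=\theta\bigl[\widehat\rho(s)-(1+\bar s)(M+2\epsilon_n)\bigr]-\tfrac12L\theta(1+\theta)\bigl[\widehat A(s)+2\Delta\xi\bigr].
\]
Moreover, take the Voronoi cells of a maximal $\beta$-separated set with $\beta=n^{-1/(d+2)}$. Fix $\eta$, $\theta$, and an $s$ with $P_z^s\ge P_z/2$ for all $z$. Then $s$ is sample admissible with probability tending to one, and $\widehat R(s,\theta)=R(s,\theta)+O_p(n^{-1/(d+2)})$.
\end{theorem}

One may therefore choose $(s,\theta)$ to maximize $\widehat R$, and keep the status quo when $\widehat R\le0$. This rule does no harm with probability at least $1-\eta$, at every sample size. In large samples it recovers the lower bound in Theorem~\ref{thm:main}. We do not claim that the rate is optimal.

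\section*{Disclosure of AI Assistance}
This manuscript, including its proofs, was written by an AI system.

\appendix

\section{Proofs of Results in Section~\ref{sec:guarantee}}\label{app:guarantee}

\subsection{Proof of Lemma~\ref{lem:dual}}

(i) The program separates over arms. Each part minimizes a Hilbert norm under finitely many continuous affine inequalities, which $h$ satisfies. So there is a unique minimizer $f_z$ modulo constants. By Farkas' lemma, $\phi\mapsto\ip{\nabla f_z}{\nabla\phi}_z$ is a combination $\sum_ws^\star_{zw}\ell_{zw}$ of the active constraints with $s^\star\ge0$. This is \eqref{eq:poisson}. Taking $\phi=f_z$ gives $\|a_z^+\|_z^2=\rho_z(s^\star)$. Finally, $\kappa_+=0$ exactly when constants are feasible, that is, when $r_w\le r_z$ for all $z,w$.

(ii) For $0\le u\le t$, the density $q_u$ of $P_z^{us}$ is at least $(1-t\bar s\Lambda^2)p_z$. By \eqref{eq:poisson}, the curve $q_u$ solves the continuity equation on $\R^d$ with velocity $v_u=-a_z^sp_z/q_u$. For any such curve, $W_2(q_0,q_t)\le\int_0^t\|v_u\|_{L^2(q_u)}\,du$ \citep[Theorem~8.3.1]{ambrosio2008}. Here $\|v_u\|_{L^2(q_u)}^2\le\|a_z^s\|_z^2/(1-t\bar s\Lambda^2)$. \qed

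\subsection{Proof of Theorem~\ref{thm:efficient}}

Work in arm $z$ and write $a=a_z^s$. For small $t>0$, let $(X,\tX_t)$ be an optimal coupling of $P_z$ and $P_z^{ts}$. Put $v_t(x)=\E[X-\tX_t\mid X=x]/t$. By Lemma~\ref{lem:dual}(ii) and Jensen's inequality, $\limsup_{t\to0}\|v_t\|_z\le\|a\|_z$. Let $v$ be a weak limit along a sequence $t\to0$, so that $\|v\|_z\le\|a\|_z$.

For $\phi\in C_c^\infty(\R^d)$, Taylor's theorem and \eqref{eq:poisson} give
\[
 \ip{v_t}{\nabla\phi}_z=t^{-1}\E[\phi(X)-\phi(\tX_t)]+O(t)=\ip a{\nabla\phi}_z+O(t).
\]
Such $\phi$ are dense in $H^1(\Omega)$, and $a$ is a gradient. Hence $\ip va_z=\|a\|_z^2$, which forces $v=a$.

Now use \eqref{eq:slope} with weights $ts$ and $M_z=0$, and divide by $t$. This gives $\ip{m_z}{v_t}_z\ge\rho_z(s)-O(t)$. Since $m_z\in L^2(P_z)$, passing to the limit proves \eqref{eq:arm}. Taking $s=s^\star$ and averaging over arms gives $I(a^+)\ge\kappa_+$. The last claim is \eqref{eq:taylor} with $t=1/L$. \qed

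\section{Proofs of Results in Section~\ref{sec:sharp}}\label{app:sharp}

\subsection{Proof of Lemma~\ref{lem:average}}

\textbf{Reduction to one arm.}
The function $\psi_z=K(f_z-h)$ satisfies $\ell_{zw}(\psi_z)\ge0$ for all $w$. The field $\nabla f$ is the average over $z$ of the fields equal to $\nabla h+\nabla\psi_z$ in arm $z$ and to $\nabla h$ in the other arms. It suffices to approximate one such field, since lists can be repeated to have equal lengths.

Fix $z$. Subtracting a small positive multiple of $\varphi_z$ from $\psi_z$ makes the inequalities strict for $w\ne z$. By density we may then take $\psi_z\in C_c^\infty(\R^d)$. Put $T=6\|\psi_z\|_\infty$ and $\delta=\frac12+\psi_z/T$. Then $\frac13\le\delta\le\frac23$ and $\gamma:=\min_{w\ne z}\ell_{zw}(\delta)>0$.

\textbf{Writing $\delta$ as an average of near-indicators.}
Take an integer $J\ge6/\gamma$. Choose a smooth $1$-periodic $\chi\ge0$, supported in $[-1/J,1/J]+\mathbb Z$, with $\sum_{j=1}^J\chi(y+j/J)=J$ for all $y$. Then $\int_0^1\chi=1$. For a large integer $F$, define
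\[
 \delta_j(x)=\int_0^{\delta(x)}\chi(Fx_1+j/J-u)\,du,\qquad j=1,\dots,J,
\]
where $x_1$ is the first coordinate of $x$. These functions are smooth, have bounded derivatives, take values in $[0,1]$, and average to $\delta$.

Let $y=Fx_1+j/J$ modulo one. Then $\delta_j(x)=1$ if $y\in[1/J,\delta(x)-1/J]$, and $\delta_j(x)=0$ if $y\in[\delta(x)+1/J,1-1/J]$. By the Riemann--Lebesgue lemma, as $F\to\infty$ the law of $(x,y)$ under $P_w$ converges weakly to $P_w$ times the uniform law. The two regions have boundaries of limit measure zero. So for large $F$ and all $j,w$,
\[
 P_w(\delta_j=1)\ge\int\delta p_w-\frac3J,\qquad P_w(\delta_j>0)\le\int\delta p_w+\frac3J .
\]
It follows that
\begin{equation}\label{eq:plateau}
 \alpha_j:=P_z(\delta_j>0)\le P_w(\delta_j=1)\quad(w\ne z),\qquad P_z(0<\delta_j<1)\le6/J .
\end{equation}

\textbf{The populations.}
Population $j$ has a type $\tau\in\{0,1\}$. In arm $z$, let $\tau=1\{\delta_j(X)>0\}$. In an arm $w\ne z$, let $\tau=1$ with probability $\alpha_j/P_w(\delta_j=1)$ when $\delta_j(X)=1$, and let $\tau=0$ otherwise. This is possible by \eqref{eq:plateau}, and it makes $\tau$ independent of $Z$. Put
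\[
 G=h+e_j\varphi_z+T\tau(\delta_j-1),\qquad e_j=T\int_{\{\delta_j>0\}}(1-\delta_j)p_z\in[0,6T/J].
\]
In an arm $w\ne z$ the last term of $G(X)$ vanishes, and in arm $z$ its mean is $-e_j$. So the population is compatible.

Swaps within an arm affect only the mean of $\tau\delta_j$. In an arm $w\ne z$, this mean attains its upper bound $\E\tau$. In arm $z$, it attains its upper bound $\int\delta_jp_z$. So the population is efficiently sorted.

Finally, $\nabla\delta_j=0$ wherever $\delta_j\in\{0,1\}$, since these points are extrema. Hence
\[
 \nabla G(X)=\nabla h(X)+e_j\nabla\varphi_z(X)+1\{Z=z\}\,T\nabla\delta_j(X).
\]
The average over $j$ differs from the target field by at most $6T\|\nabla\varphi_z\|_\infty/J$. Take $J$ large. \qed

\subsection{Proof of Lemma~\ref{lem:worst}}

\textbf{A separated coupling.}
We first show that probabilities $\mu_1,\dots,\mu_k$ on $\overline\Omega$ with bounded densities have a coupling whose coordinates are pairwise at least $5c$ apart, for all small $c>0$. We use the theorem of \citet{strassen1965}: for a closed relation $\mathcal R$ between compact metric spaces, probabilities $\nu,\mu$ have a coupling supported in $\mathcal R$ if $\nu(E)\le\mu(\mathcal R(E))$ for every closed $E$.

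Choose $c$ so that each $\mu_i$ gives mass at most $1/(2k)$ to every ball of radius $5c$. Suppose $\nu$ is a separated coupling of the first $i-1$ laws. Relate a tuple to each point at distance at least $5c$ from all its coordinates. If $E$ is nonempty, then $\mu_i(\mathcal R(E))\ge1/2$. If $\nu(E)>1/2$, then $\mathcal R(E)=\overline\Omega$, because the tuples unrelated to any given point have mass at most $1/2$. Strassen's condition holds in both cases, and induction gives the coupling.

\textbf{Private locations.}
Take the list from Lemma~\ref{lem:average} with accuracy $\varepsilon/2$. Let $b^0$ be its average marginal return, which is bounded. We modify each population in the list, whose two responses we denote by $G_\tau$.

The laws of $X$ given $(\tau,Z=z)$ have bounded densities. Given $\tau$, draw two points from each of these $K$ laws, with all $2K$ points at least $5c$ apart. One $c$ works for the whole list. For each arm $z$, let an independent fair coin select one of its two points, and call it $X_z$. Draw $Z$ independently of all this and put $X=X_Z$. The law of $(\tau,X,Z)$ is unchanged.

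\textbf{The responses.}
For $y\in[0,1]^K$, put $\varphi^y=\sum_wy_w\varphi_w$ and $b_z^y=b_z^0+\nabla\varphi^y$. Let $C/2$ bound the values and Hessians of all the functions $G_\tau+\varphi^y$ across the list. Put $L'=L-C/2$. For large $L$, Brouwer's theorem gives $y\in[0,1]^K$ with
\begin{equation}\label{eq:fixed}
 y_z=\lambda^2\|b_z^y\|_z^2/(2L')\qquad\text{for all }z .
\end{equation}
Set $b=b^y$. Since $y=O(1/L)$ uniformly in $\lambda$, we have $\|b-\nabla f\|\le\varepsilon$ for large $L$.

Define centers $O_z=X_z-\lambda b_z(X_z)/L'$. For large $L$, $|O_z-X_z|\le c/4$. Let $\omega(0)=0$ and $\omega'(t)=(\min\{t,2c-t\})_+$. Thus $\omega(t)=t^2/2$ on $[0,c]$, and $\omega$ is constant on $[2c,\infty)$. The new response is
\[
 G=G_\tau+\varphi^y-L'D,\qquad D(x)=\omega\bigl(\min_w|x-O_w|\bigr)\ge0 .
\]
The balls of radius $2c$ about the centers are disjoint, $|\omega''|\le1$, and $0\le\omega'(t)/t\le1$. So $D$ is $C^1$ with a $1$-Lipschitz gradient, and $G$ has curvature at most $L$. It is independent of $Z$ by construction.

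By \eqref{eq:fixed}, $\E[L'D(X_z)]=y_z=\int\varphi^yp_z$. The population is therefore compatible. Since $G\le G_\tau+\varphi^y$ and the original population was efficiently sorted, $S(P_z)\le r_z+y_z$. Hence
\[
 \sum_z\pi_zM_z\le\sum_z\pi_zy_z=\frac{\lambda^2\|b\|^2}{2L'}\le\frac{\lambda^2\|b\|^2}{2(L-C)} .
\]

\textbf{Small moves.}
Put $c_0=c/2$, and condition on $Z=z$ and $X_z=x$. If $|v|\le c_0$, both $x$ and $x+v$ are within distance $c$ of $O_z$. Thus
\[
 -L'[D(x+v)-D(x)]=-\lambda b_z(x)\cdot v-\tfrac12L'|v|^2 .
\]
Averaged over the list, the expected increment of $G_\tau+\varphi^y$ is at most $b_z(x)\cdot v+\frac C4|v|^2$. Adding the two gives the first case of \eqref{eq:pointwise}.

\textbf{Large moves.}
Let $|v|>c_0$. Condition further on all $2K$ points and on the coin of arm $z$. At most one of the points is within $c/2$ of $x+v$, and it is not $X_z$. So with probability at least $1/2$, no selected point is that close. On this event every center is at least $c/4$ from $x+v$, and $D(x+v)\ge c^2/32$. The expected increment of $G$ is therefore at most
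\[
 C+\|b\|_\infty^2/(2L')-L'c^2/64,
\]
which is below $-1$ for large $L$. \qed

\subsection{Proof of Theorem~\ref{thm:blind}}

\textbf{An orthogonality property.}
Let $a$ be instrument-blind, and suppose that $\ip{\nabla f}a$ is bounded below on $\Cc_+$. We claim that
\begin{equation}\label{eq:orth}
 \ip a{\nabla\phi}_z=0\qquad\text{for all }z\text{ and all }\phi\in H^1(\Omega).
\end{equation}
If $\ell_{zw}(\phi)\ge0$ for all $w$, we can add any positive multiple of $\phi$ to $f_z$ and remain in $\Cc_+$. Hence $\ip a{\nabla\phi}_z\ge0$ for such $\phi$. By Farkas' lemma there are $s_{zw}\ge0$ with
\[
 \ip a{\nabla\phi}_z=\sum_ws_{zw}\ell_{zw}(\phi)=\int\phi\,(Qp)_z\qquad(\phi\in H^1(\Omega)).
\]
Here $p=(p_1,\dots,p_K)$, $Q_{zw}=s_{zw}$ for $w\ne z$, and $Q_{zz}=-|s_z|$.

For $t\in\R$, let $H(y)=|e^{tQ}y|$ and take $\phi_z=\partial_zH(p)\in H^1(\Omega)$. Since $H$ is homogeneous of degree one, $\sum_zp_z\nabla\phi_z=0$. Summing the last display over $z$ gives
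\[
 0=\int\nabla H(p)\cdot Qp=\frac d{dt}\int|e^{tQ}p| .
\]
By linear independence, $E\mapsto\int|Ep|$ is a norm on $K\times K$ matrices. So $e^{tQ}$ is bounded over $t\in\R$, and so is its determinant $e^{t\operatorname{tr}Q}$. Therefore $\operatorname{tr}Q=0$, which forces $s=0$. This proves \eqref{eq:orth}.

\textbf{Directions.}
If $\inf_{\Pc_0}I(a)>-\infty$, Lemma~\ref{lem:average} shows that $\ip{\nabla f}a$ is bounded below on $\Cc_+$. By \eqref{eq:orth}, the population $G=h$ has $I(a)=0$. If $a$ is itself a gradient, \eqref{eq:orth} gives $a=0$.

\textbf{Policies.}
The convex set $\{\E[\nabla f_Z(X)\mid X]:f\in\Cc_+\}$ has zero in its $L^2$ closure. Otherwise the minimum-norm element $a$ of that closure would satisfy $\ip{\nabla f}a\ge\|a\|^2>0$ on $\Cc_+$, contradicting \eqref{eq:orth}. Choose $f$ for which this conditional mean has norm at most $\varepsilon$. Apply Lemma~\ref{lem:worst} with $\lambda=0$, and average \eqref{eq:pointwise} over $Z$ given $X$. For large $L$, every instrument-blind policy then has average gain at most $(2\varepsilon)^2/(2(L-C))$. Since $\varepsilon$ is arbitrary, the guarantee is $o(1/L)$. \qed

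\section{Proofs of Results in Section~\ref{sec:sample}}

\subsection{Proof of Theorem~\ref{thm:sample}}

\textbf{The event.}
Apply Hoeffding's inequality to each arm's mean outcome and to each of the $2^N$ unions of cells. With probability at least $1-\eta$, for every $z$, we have $|\widehat r_z-r_z|\le2\zeta$, and $\widehat P_z$ is within $\zeta$ of the rounded version of $P_z$ in total variation. In particular, $W_1(\widehat P_z,P_z)\le\xi$. We work on this event.

\textbf{Validity.}
Gluing couplings shows that $S$ is $B$-Lipschitz for $W_1$. Hence $S(\widehat P_w)\ge\widehat r_w-\epsilon_n$ and $S(\widehat P_z)\le\widehat r_z+M_z+\epsilon_n$. Inequality \eqref{eq:concave}, applied to the empirical laws, gives
\[
 S(\widehat P_z^s)\le\widehat r_z-\widehat\rho_z(s)+(1+|s_z|)M_z+(1+2|s_z|)\epsilon_n .
\]
For a new unit in arm $z$, the joint law of the rounded $X$ and $\tX$ is within $\zeta$ of the empirical coupling in total variation. So $\E[G(\tX)\mid Z=z]\le S(\widehat P_z^s)+B\Delta\zeta$. It follows that
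\begin{align*}
 \E[G(X)-G(\tX)\mid Z=z]&\ge\widehat\rho_z(s)-(1+|s_z|)(M_z+2\epsilon_n),\\
 \E[|X-\tX|^2\mid Z=z]&\le W_2^2(\widehat P_z,\widehat P_z^s)+\Delta^2\zeta+2\Delta\beta .
\end{align*}
The two smoothness inequalities in the proof of Theorem~\ref{thm:reflect} now give $\Gamma\ge\widehat R(s,\theta)$.

\textbf{Convergence.}
In a bounded Lipschitz domain, each of the stated cells has volume at least a constant times $\beta^d$. So $N=O(\beta^{-d})$, and $\zeta$ and $\xi$ are $O(\beta)$. Since $n\beta^d=n^{2/(d+2)}$, Chernoff's bound shows that all cell frequencies have relative error $o_p(1)$, uniformly. This gives sample admissibility.

The first step, applied at arbitrary confidence levels, shows that $|\widehat r_z-r_z|$ and $W_1(\widehat P_z,P_z)$ are $O_p(\beta)$. By Kantorovich--Rubinstein duality, so is $W_1(\widehat P_z^s,P_z^s)$. Finally, $W_2^2$ is $2\Delta$-Lipschitz for $W_1$ in each argument. Hence $\widehat R-R=O_p(\beta)$. \qed

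\end{document}
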